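# One Embedding Is Worth One Latent Outcome: Eigenvalues of Semantic Embeddings as Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty scores for large language models (LLMs) often treat the eigenvalues of a density matrix as probabilities of latent semantic outcomes. These outcomes are never observed, so it is unclear whether statistics for categorical data carries over to them. We prove that it does, with no first-order loss. For every distribution on the unit sphere, in every dimension, $n$ embeddings can be converted into $(1-o(1))n$ unlabeled draws from a vanishing perturbation of the eigenvalues. Consequently, every bounded Lipschitz decision problem about the spectrum has the minimax risk of its categorical counterpart, up to a factor $1+o(1)$ in the sample size and an additive $o(1)$. The same holds for von Neumann entropy. The main tool is a dimension-free variance inequality for unbiased estimators of latent cluster counts. We also show that the perturbation is necessary: without it, $k$ draws require $\Omega(k\log k)$ embeddings.

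## 1 Introduction

There are two common ways to measure the uncertainty of an LLM from sampled answers. One clusters the answers by meaning and studies the cluster sizes (Kuhn et al., 2023). The other forms a density matrix and studies its eigenvalues (Nikitin et al., 2024). Gruber et al. (2026) develop a calibration theory for the second approach, based on reading the eigenvalues as probabilities of latent outcomes.

This reading leaves a basic question open. We learn probabilities by counting outcomes. An embedded answer, however, generally overlaps many eigenvectors, and with fewer answers than dimensions those eigenvectors cannot in general be learned. How many observed latent outcomes is a sample of embeddings worth?

Entropy shows what is at stake. If $d$ eigenvalues are equal, the entropy is $\log d$. The empirical density matrix of $n$ answers has rank at most $n$, before and after temperature scaling, so its entropy is too small by at least $\log(d/n)$. If the latent outcomes were visible, $O(d/\log d)$ of them would determine the entropy to any fixed accuracy (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016).

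Earlier work does not close this gap. Kong and Valiant (2017) estimate spectra from sublinear samples, but for linear images of vectors with independent coordinates. Bach (2022) analyses the plug-in entropy of kernel embeddings. If only quantum copies of the density matrix are available, estimating its entropy takes $d^{2-o(1)}$ copies (Fanizza et al., 2026).

Our **contributions** are the following:

- We show in Section 3 that one embedding is asymptotically worth one latent outcome, simultaneously for all bounded Lipschitz losses.
- We prove in Section 4 that every statistic that is a sum over latent clusters has an embedding version with the same mean and controlled variance, at the same sample size.
- We show in Section 5 that sampling from the unperturbed eigenvalues costs at least a logarithmic factor.

## 2 Background

**Density matrices and calibration.** Let $Y_1,Y_2,\dots$ be independent with a common distribution $P$ on the unit sphere of $\mathbb R^d$. Nothing else is assumed about $P$. The density matrix $\mathbb D=\mathbb E[YY^\top]$ has eigenvalues $p=(p_1,\dots,p_d)$. They lie in $\Delta_d^\downarrow$, the set of nonincreasing probability vectors. A predictor is *matrix calibrated* if the reference answers, conditionally on the prediction, have the predicted density matrix (Gruber et al., 2026).

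**Profiles.** The *profile* of a categorical sample is the nonincreasing list of its cluster sizes, padded with zeros. It is what remains when the labels and the order of the draws are forgotten. We write $\Pi_k(p)$ for the law of the profile of $k$ independent draws from $p$.

**Poisson variables.** We regard $\mathrm{Poi}(z)$ and $\mathrm{Bin}(M,q)$ as vectors indexed by $N=0,1,\dots$, and write $\Delta t(N)=t(N+1)-t(N)$. We use three standard facts.

**(F1)** For $z>0$, put $\|\mu\|_z^2=\sum_N\mu(N)^2/\mathrm{Poi}(z)(N)$. The Charlier vectors $e_j=z^{j/2}\partial_z^j\mathrm{Poi}(z)/\sqrt{j!}$, $j\ge0$, form an orthonormal basis for this norm.

**(F2)** Take two sequences of independent Poisson variables with means $(u_N)$ and $(v_N)$. Their total variation distance is at most $\sum_N|u_N-v_N|$, and also at most $(\sum_N(u_N-v_N)^2/v_N)^{1/2}$.

**(F3)** Let $T$ be a square-integrable function of a Poisson process with intensity $\nu$. Let $g_j(y_1,\dots,y_j)$ be its expected $j$-fold difference under adding the points $y_1,\dots,y_j$. Then $\operatorname{Var}T=\sum_{j\ge1}\|g_j\|_{L^2(\nu^j)}^2/j!$ (Last and Penrose, 2011).

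All implied constants below are absolute.

## 3 Eigenvalues as Probabilities

Following Le Cam (1964), we compare two kinds of data by simulating one from the other.

**Theorem 1 (Sampling Latent Outcomes).** *There are constants $c,C>0$ with the following property. Let $(\log n)^{-1/2}\le\eta\le1/2$, and put*
$$k=\lfloor(1-\eta)n\rfloor,\qquad \varepsilon=Cn^{-c\eta}.$$
*For every $d$, there is a randomized procedure that maps $Y_1,\dots,Y_n$ to a profile $\hat\mu$ and satisfies the following. For every $P$, there is a random $p'\in\Delta_d^\downarrow$ with*
$$\mathbb E\|p'-p\|_1\le\varepsilon,\qquad \mathrm{TV}\big(\mathrm{Law}(\hat\mu),\ \mathbb E\,\Pi_k(p')\big)\le\varepsilon. \tag{1}$$

All proofs are given in Appendix A. The bound does not depend on $d$, and the procedure reads the data only through their inner products. Taking $\eta=(\log n)^{-1/2}$ gives $k=(1-o(1))n$ and $\varepsilon=Ce^{-c\sqrt{\log n}}$, which decays faster than every power of $1/\log n$.

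Theorem 1 gives matrix calibration a frequency interpretation. Suppose that a predictor is matrix calibrated, and apply the procedure to reference answers that share one prediction. Up to the errors in (1), it returns the cluster sizes of independent outcomes whose probabilities are the predicted eigenvalues.

**Definition 1 (Embedding and Categorical Risk).** Let $\ell(p,a)$ be the loss of action $a$ at $p\in\Delta_d^\downarrow$. Its minimax risks are
$$\mathcal R_{\rm emb}(n)=\inf_{\hat a}\sup_P\mathbb E\,\ell\big(p,\hat a(Y_1,\dots,Y_n)\big),\qquad \mathcal R_{\rm cat}(n)=\inf_{\hat a}\sup_p\mathbb E_{\mu\sim\Pi_n(p)}\,\ell\big(p,\hat a(\mu)\big),$$
where the infima run over randomized rules.

**Corollary 1 (Risk Equivalence).** *Suppose that $0\le\ell\le B$ and $|\ell(p,a)-\ell(p',a)|\le\omega(\|p-p'\|_1)$ for a concave nondecreasing $\omega$. Then, with $k$ and $\varepsilon$ as in Theorem 1,*
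$$\mathcal R_{\rm cat}(n)\ \le\ \mathcal R_{\rm emb}(n)\ \le\ \mathcal R_{\rm cat}(k)+\omega(\varepsilon)+B\varepsilon. \tag{2}$$

This covers estimating the whole spectrum in $\ell_1$, the mass of the leading eigenvalues, and the distance to a predicted spectrum. It also covers the absolute error of von Neumann entropy, with $B=\log d$ and $\omega(\varepsilon)=2\varepsilon\log d+\sqrt\varepsilon$. In that case the extra terms in (2) vanish whenever $\log d=O(\log n)$.

In particular, $O(d/\log d)$ embeddings determine the entropy and the spectrum to any fixed accuracy. Corollary 1 goes beyond such rates, since it transfers the categorical risk without losing even a constant factor in the sample size. It also applies when that risk is unknown.

The conversion rate of one is optimal. Suppose that (1) held with $k=(1+\eta)n$, a fixed $\eta>0$ and $\varepsilon=o(1)$. Iterating (2) would give $\mathcal R_{\rm cat}(n)\le\mathcal R_{\rm cat}(Kn)+o(1)$ for every fixed $K$. This contradicts the $\Theta(d/\log d)$ sample complexity of estimating a sorted distribution to a small fixed accuracy (Valiant and Valiant, 2011; Han et al., 2018).

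## 4 Counting Latent Outcomes

Many categorical statistics have the form $\sum_at(N_a)$, where the $N_a$ are the cluster sizes and $t(0)=0$. Such a statistic equals $\sum_{r\ge1}\Delta^rt(0)\sum_a\binom{N_a}{r}$, and the inner sum counts $r$-fold collisions. We replace collisions by cycles of inner products:
$$\hat T_t=\sum_{r\ge1}\frac{\Delta^rt(0)}{r!}\sum_{i_1,\dots,i_r\ \text{distinct}}\langle Y_{i_1},Y_{i_2}\rangle\langle Y_{i_2},Y_{i_3}\rangle\cdots\langle Y_{i_r},Y_{i_1}\rangle. \tag{3}$$
Kong and Valiant (2017) use such cycles to estimate individual moments. The coefficients in (3) can be exponentially large and alternate in sign, so a useful variance bound must retain the cancellation between cycle lengths.

**Theorem 2 (Variance Inequality).** *Let the number of embeddings be $\mathrm{Poi}(m)$. Put $\lambda_a=mp_a$ and let $N_a\sim\mathrm{Poi}(\lambda_a)$. If $t(0)=0$ and $t$ grows at most exponentially, then $\mathbb E\hat T_t=\sum_a\mathbb E\,t(N_a)$ and*
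$$\operatorname{Var}\hat T_t\le7\sum_a\mathbb E\Big[\lambda_a\big(\Delta t(N_a)\big)^2+\lambda_a^2\big(\Delta^2t(N_a)\big)^2\Big]. \tag{4}$$

The right side depends on $P$ only through the eigenvalues. Its first term is, up to the constant, the usual Poincaré bound for the categorical statistic.

Let $\Phi_M=\sum_a\mathbb P(N_a=M)$ be the expected number of latent clusters of size $M\ge1$. Let $\hat\Phi_M$ be (3) with $t$ the indicator of $M$. Since $\lambda\,\mathrm{Poi}(\lambda)(N)=(N+1)\,\mathrm{Poi}(\lambda)(N+1)$ and $\sum_NN\Phi_N=m$, Theorem 2 gives
$$\mathbb E\hat\Phi_M=\Phi_M,\qquad \operatorname{Var}\hat\Phi_M=O(Mm). \tag{5}$$

The errors in (5) are still too large to ignore. We will show that, after a small fraction of the draws is discarded, they can be attributed to a small change in the spectrum. This rests on the following approximation.

**Lemma 1 (Binomials as Signed Poisson Mixtures).** *There is a constant $C_0$ such that the following holds for all integers $M,R\ge1$ and all $q\in[1/2,1)$. There is a signed measure $\xi_M$ on $2R+1$ nodes in $[Mq,\,M+\sqrt{MR}]$, one of which is $Mq$, that has total variation at most $C_0^R$ and satisfies*
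$$\Big\|\mathrm{Bin}(M,q)-\int\mathrm{Poi}(z)\,d\xi_M(z)\Big\|_{Mq}\le\frac{5q^{R/4}}{1-q}. \tag{6}$$

To state the procedure, fix $c_1\in(0,1]$ with $c_1\log C_0\le1/8$, and put
$$R=\lfloor c_1\log n\rfloor,\quad s=n^{c_1\eta/128},\quad x=s^3,\quad M_0=\lceil2x\log n\rceil,\quad m=n-n^{2/3},$$
$$q=1-\eta/2,\qquad q'=q(1-1/x),\qquad \gamma_M=(1-1/s)(1-1/x)^M.$$
The *padding measure* $\varpi$ puts mass $b=n/s^9$ on each node of $\xi_1,\dots,\xi_{M_0}$.

> **Algorithm 1: Latent outcomes from embeddings.**
>
> 1. Compute the ordered eigenvalues $\hat p$ of $\frac1n\sum_iY_iY_i^\top$. If $d<n/s$, return the profile of $k$ draws from $\hat p$.
> 2. From the first $\mathrm{Poi}(m)$ embeddings, compute $\hat\Psi=\sum_{M=1}^{M_0}\gamma_M\hat\Phi_M\,\mathrm{Bin}(M,q)+\int\mathrm{Poi}(z)\,d\varpi(z)$.
> 3. Independently for each $N\ge1$, create $\mathrm{Poi}(\hat\Psi(N)_+)$ clusters of size $N$.
> 4. Independently for each $a$, with probability $1-e^{-m\hat p_a/x}$, add a cluster of size $\mathrm{Poi}(q'm\hat p_a)$.
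> 5. Select $k$ of the created items without replacement and return their profile.
>
> If Step 2 or Step 5 has too few items, return any profile.

Step 3 produces the rare outcomes and Step 4 the frequent ones. Treating these separately, and randomizing the list of probabilities, are familiar devices in categorical estimation (Valiant and Valiant, 2011; Wu and Yang, 2016).

## 5 Limits of the Interpretation

If the latent outcomes were observed, $k$ of them would give an exact sample from $\Pi_k(p)$. No constant multiple of $k$ embeddings can do this, even approximately.

**Theorem 3 (Cost of Unperturbed Sampling).** *Let $n\le10^{-5}k\log k$ and $d=2\lfloor k^{1/4}\rfloor$. For every randomized procedure that maps $n$ embeddings to a profile $\hat\mu$, there is a $P$ with*
$$\mathrm{TV}\big(\mathrm{Law}(\hat\mu),\Pi_k(p)\big)\ge1-o(1). \tag{7}$$
*The $o(1)$ term tends to zero as $k\to\infty$, uniformly over procedures.*

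Thus $p'$ cannot be replaced by $p$ in Theorem 1. The obstruction comes from nearly equal pairs of eigenvalues with unknown eigenvectors. The likelihoods of the embeddings obey a quadratic inequality that the likelihoods of the latent counts violate.

## 6 Conclusion

For bounded Lipschitz losses, embeddings reveal as much about their eigenvalues as direct observations of the latent outcomes would, to first order in the sample size. This supports the probabilistic reading on which eigenvalue calibration rests, and Theorem 3 marks a limit of that reading.

The results concern sample size. We have not optimized the constants or the running time, and the error terms in Theorem 1 are not small at sample sizes such as twenty. Theorem 2 is explicit at every sample size.

# Appendix

## A MISSING PROOFS

The proof of Theorem 1 uses Theorem 2 and Lemma 1, which are proved independently in A.3 and A.4.

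### A.1 Proof of Theorem 1

**Theorem 1 (restated).** *Algorithm 1 satisfies (1) for all sufficiently large $n$.*

Bounded $n$ is covered by enlarging $C$.

*Proof.* We bound both errors by $O(s^{-1/2})$. Note that $s\le n^{1/256}$, while $s$ eventually exceeds every fixed power of $\log n$. Hence $\varpi$ has at most $s^4$ atoms, all in $[0,s^4]$, and
$$\int d\varpi\le n/s^5,\qquad\int z\,d\varpi(z)\le n/s. \tag{8}$$

The Hoffman–Wielandt inequality gives $\mathbb E\|\hat p-p\|_2^2\le1/n$. If $d<n/s$, take $p'=\hat p$, so that $\mathbb E\|p'-p\|_1\le\sqrt{d/n}\le s^{-1/2}$.

From now on let $d\ge n/s$. Step 2 runs out of data with probability at most $n^{-1/3}$, by Chebyshev's inequality. We may therefore analyse it with an unlimited supply. Put
$$\lambda_a=mp_a,\qquad z_a=q'\lambda_a,\qquad w_a=e^{-\lambda_a/x},$$
and define $\hat\lambda_a,\hat z_a,\hat w_a$ from $\hat p$ in the same way.

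**Absorbing the estimation errors.** Let $\delta_M=\gamma_M(\hat\Phi_M-\Phi_M)$. By (5) and $M_0\le s^4$, we have $\mathbb E\sum_{M\le M_0}|\delta_M|=O(s^6\sqrt n)$. Outside an event of probability $O(1/s)$,
$$\sum_{M\le M_0}|\delta_M|\le s^7\sqrt n. \tag{9}$$
Condition on data that satisfy (9), and set $\vartheta=\sum_{M\le M_0}\delta_M\xi_M$. Its total variation is at most $s^7n^{5/8}\le b/2$. Thus $\varpi/2\le\varpi+\vartheta\le2\varpi$, and
$$\Lambda=(1-1/s)\sum_aw_a[z_a]+\varpi+\vartheta$$
is a nonnegative measure. Here $[z]$ denotes a unit mass at $z$. Put $\Psi=\int\mathrm{Poi}(z)\,d\Lambda(z)$.

Poisson thinning gives, on the coordinates $N\ge1$,
$$\sum_{M\ge1}\gamma_M\Phi_M\,\mathrm{Bin}(M,q)=(1-1/s)\sum_aw_a\,\mathrm{Poi}(z_a).$$
On those coordinates, therefore,
$$\hat\Psi-\Psi=\sum_{M\le M_0}\delta_M\Big(\mathrm{Bin}(M,q)-\int\mathrm{Poi}(z)\,d\xi_M\Big)-\sum_{M>M_0}\gamma_M\Phi_M\,\mathrm{Bin}(M,q).$$
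The last sum has $\ell_1$ norm at most $ne^{-M_0/x}\le1/n$. Call the first sum $U$. For each $M\le M_0$ we have $\Psi\ge(b/2)\,\mathrm{Poi}(Mq)$, because $Mq$ is a node. The right side of (6) is $O(s^{-15})$. Hence
$$\Big(\sum_{N\ge1}\frac{U(N)^2}{\Psi(N)}\Big)^{1/2}=O\big(s^7\sqrt n\cdot s^{-15}\cdot b^{-1/2}\big)=O(1/s).$$
Taking positive parts does not increase coordinatewise differences. By (F2), replacing $\hat\Psi_+$ by $\Psi$ in Step 3 costs $O(1/s)$ in total variation.

After this replacement, the Poisson marking theorem gives another description of Steps 3 and 4. Draw a Poisson process with intensity $\Lambda$, and add each point $\hat z_a$ independently with probability $1-\hat w_a$. Call the resulting counting measure $Z$. Then give each point $z$ of $Z$ an independent cluster of size $\mathrm{Poi}(z)$.

Conditionally on $Z$ and on at least $k$ items being created, Step 5 returns a profile with law exactly $\Pi_k(p')$. Here $p'$ lists the points of $Z$, normalized to sum to one. It remains to show that $p'$ is close to $p$, that it has at most $d$ entries, and that enough items are created.

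**Distance to the spectrum.** For a finite signed measure $\sigma$ on $[0,\infty)$ with bounded support, put
$$\|\sigma\|_*=\int_0^\infty|\sigma(t,\infty)|\,dt=\sup\Big\{\int g\,d\sigma:\ g(0)=0,\ \operatorname{Lip}(g)\le1\Big\}.$$
For the difference of two counting measures, this is the $\ell_1$ distance between their ordered lists of points, padded with zeros. With $Z_0=\sum_a[z_a]$,
$$\mathbb E[Z\mid\text{data}]-Z_0=-\frac1s\sum_aw_a[z_a]+(\varpi+\vartheta)+\sum_a\big((1-\hat w_a)[\hat z_a]-(1-w_a)[z_a]\big).$$
The first two terms have norm $O(n/s)$, using (8) for the second. For $g$ as above, the derivative of $\lambda\mapsto g(q'\lambda)(1-e^{-\lambda/x})$ is at most $2\min(1,\lambda/x)\le2\sqrt{\lambda/x}$ in absolute value. The third term therefore has norm at most
$$2\sum_a|\hat\lambda_a-\lambda_a|\sqrt{(\hat\lambda_a+\lambda_a)/x}\le2\|\hat\lambda-\lambda\|_2\sqrt{2n/x}.$$
The expectation of this bound over the data is $O(n/s)$.

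Next, the conditional variance of $Z(t,\infty)$ is at most
$$\sum_{z_a>t}w_a+\sum_{\hat z_a>t}\hat w_a+2\varpi(t,\infty)=O\big((n/t)\,e^{-t/s^4}\big).$$
Integrating its square root over $t$ gives $O(s^2\sqrt n)=O(n/s)$. Altogether,
$$\mathbb E\big[\|Z-Z_0\|_*\,;\ (9)\text{ holds}\big]=O(n/s). \tag{10}$$
The points of $Z_0$ are $q'mp_a$, and $q'm\ge n/2$. Thus $\|p'-p\|_1\le4\|Z-Z_0\|_*/n$.

**Dimension and sample size.** Since $d\ge n/s$, the number of points of $Z$ has conditional mean at most
$$(1-1/s)d+2n/s^5+n/x\le\big(1-1/(2s)\big)d.$$
Its variance is at most its mean. It therefore exceeds $d$ with probability at most $4s^2/d=O(1/s)$.

Finally, $q'm\ge k+\eta n/4$. By (10) and Markov's inequality, the points of $Z$ sum to at least $k+\eta n/8$, except with probability $O(1/(\eta s))$. In that case fewer than $k$ items are created with probability $O(1/(\eta^2n))$.

Set $p'=p$ if (9) fails, if $Z$ has more than $d$ points, or if its points sum to zero. Adding the errors proves (1). ∎

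### A.2 Proof of Corollary 1

**Corollary 1 (restated).** *Under its assumptions on $\ell$, both inequalities in (2) hold.*

*Proof.* Given a profile from $\Pi_n(p)$, assign its clusters to distinct, uniformly chosen basis vectors and shuffle the items. The result is distributed as $n$ independent draws from the basis vectors, with probabilities given by a uniformly random permutation of $p$. Each such distribution has spectrum $p$. Every embedding rule thus yields a categorical rule, which proves the first inequality.

For the second, apply a categorical rule to $\hat\mu$. Replacing the law of $\hat\mu$ by $\mathbb E\,\Pi_k(p')$ costs at most $B\varepsilon$. Replacing $\ell(p,\cdot)$ by $\ell(p',\cdot)$ costs at most $\omega(\varepsilon)$, by Jensen's inequality. What remains is an average of the categorical risks of the rule. ∎

### A.3 Proof of Theorem 2

**Theorem 2 (restated).** *Under Poisson sampling, $\mathbb E\hat T_t=\sum_a\mathbb E\,t(N_a)$ and (4) holds.*

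*Proof.* Put $\nu=mP$ and $A=\int yy^\top d\nu$. Almost every embedding lies in the range of $A$, so we may assume that $A=\operatorname{diag}(\lambda_a)$ with all $\lambda_a>0$. Define the entire function
$$f(z)=\sum_{r\ge1}\Delta^rt(0)\frac{z^r}{r!}=e^{-z}\sum_Nt(N)\frac{z^N}{N!}.$$
The absolute values of the terms in (3) sum to at most an exponential in the sample size, so $\hat T_t$ is square integrable. The inner sum in (3) has mean $\operatorname{tr}A^r$. Hence $\mathbb E\hat T_t=\operatorname{tr}f(A)$, which is the first claim.

This identity holds for every finite intensity on the sphere. The kernels in (F3) are therefore
$$g_j(y_1,\dots,y_j)=\partial_{s_1}\cdots\partial_{s_j}\operatorname{tr}f\Big(A+\sum_is_iy_iy_i^\top\Big)\Big|_{s=0}.$$
The derivative in $s_1$ is $y_1^\top f'(\cdot)y_1$. Write $f'$ as a Cauchy integral and differentiate the resolvent in the other variables. This expresses $g_j$ as a sum of $(j-1)!$ terms. Each is obtained by permuting the arguments of
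$$\kappa(y)=\frac1{2\pi\mathrm i}\oint f'(z)\prod_{i=1}^jy_i^\top(z-A)^{-1}y_{i+1}\,dz,\qquad y_{j+1}=y_1,$$
where the contour is any sufficiently large circle.

**Regularizing the resolvent.** We turn the contour integral into an area integral, as in the Helffer–Sjöstrand formula, but we modify the resolvent and leave $f$ unchanged. Let $B_a$ be the disc with center $\lambda_a$ and radius $\sqrt{j\lambda_a}$. Put
$$r_a(z)=\frac{\bar z-\lambda_a}{\max(|z-\lambda_a|^2,\ j\lambda_a)},\qquad G(z)=\operatorname{diag}(r_a(z)).$$
The function $r_a$ is Lipschitz and equals $1/(z-\lambda_a)$ outside $B_a$. Moreover,
$$\partial_{\bar z}r_a=\frac{\mathbf 1_{B_a}}{j\lambda_a},\qquad\lambda_a|r_a(z)|^2\le\frac1j.$$
The second property gives, for every unit vector $y$ and every $z$,
$$\int|y^\top G(z)y'|^2\,d\nu(y')=\sum_ay_a^2\lambda_a|r_a(z)|^2\le\frac1j. \tag{11}$$

Replace the resolvent by $G$ on the circle and apply Stokes' formula, $\frac1{2\pi\mathrm i}\oint h\,dz=\frac1\pi\iint\partial_{\bar z}h$. By the product rule, $\kappa$ is the sum of the $j$ cyclic relabelings of
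$$\kappa_0(y)=\sum_ay_{j,a}\,y_{1,a}\operatorname*{avg}_{z\in B_a}\Big[f'(z)\prod_{i=1}^{j-1}y_i^\top G(z)y_{i+1}\Big].$$
Since $\sum_ay_{j,a}^2=1$, the Cauchy–Schwarz and Jensen inequalities give
$$|\kappa_0(y)|^2\le\sum_ay_{1,a}^2\operatorname*{avg}_{z\in B_a}\Big[|f'(z)|^2\prod_{i=1}^{j-1}|y_i^\top G(z)y_{i+1}|^2\Big].$$
Integrate $y_j,\dots,y_2$ in this order using (11), and then integrate $y_1$. As $\|g_j\|\le j!\,\|\kappa_0\|$, we obtain
$$\frac{\|g_j\|^2}{j!}\le j!\,j^{1-j}\sum_a\lambda_a\operatorname*{avg}_{B_a}|f'|^2. \tag{12}$$

**Summing over $j$.** Put $c_{a,l}=\lambda_a^lf^{(l)}(\lambda_a)^2/l!$. Orthogonality of monomials on a disc gives
$$\lambda_a\operatorname*{avg}_{B_a}|f'|^2=\sum_{l\ge1}c_{a,l}\frac{j^{l-1}}{(l-1)!}.$$
Use $j!\le e\,j^{j+1}e^{-j}$, and bound a unimodal sum by its integral plus its maximum. In the sum of (12) over $j$, the coefficient of $c_{a,l}$ is then at most
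$$\frac e{(l-1)!}\sum_{j\ge1}j^{l+1}e^{-j}\le e\Big(1+\frac1{\sqrt{4\pi}}\Big)l(l+1)\le7l^2.$$
Finally, $f^{(l)}(\lambda_a)=\mathbb E\,\Delta^lt(N_a)$. Parseval's identity for the basis in (F1) yields
$$\sum_ll\,c_{a,l}=\lambda_a\mathbb E(\Delta t(N_a))^2,\qquad\sum_ll(l-1)c_{a,l}=\lambda_a^2\mathbb E(\Delta^2t(N_a))^2.$$
Adding these identities and applying (F3) proves (4). ∎

### A.4 Proof of Lemma 1

**Lemma 1 (restated).** *A signed measure on the stated nodes, of total variation at most $C_0^R$, satisfies (6).*

*Proof.* Put $z=Mq$ and work in the norm $\|\cdot\|_z$. We start with the classical Charlier expansion $\mathrm{Bin}(M,q)=\sum_j\alpha_je_j$ (Shorgin, 1977). Comparing generating functions at $1+w$ gives
$$\sum_j\alpha_j\frac{z^{j/2}w^j}{\sqrt{j!}}=\big((1+qw)e^{-qw}\big)^M.$$
The right side has modulus at most $e^{qz|w|^2/2}$. Cauchy's estimate at $|w|^2=j/(qz)$ gives $\alpha_j^2\le e\sqrt j\,q^j$ for $j\ge1$, and $\alpha_0=1$. Hence
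$$|\alpha_j|\le2^j,\qquad\Big\|\sum_{j>R}\alpha_je_j\Big\|_z\le\frac{4q^{R/4}}{1-q}. \tag{13}$$

Let $\theta=1/2000$. For $0\le t\le1$, write
$$F(t)=\mathrm{Poi}\big(z+t\theta\sqrt{Rz}\big)=\sum_jt^jF_j,\qquad F_j=\frac{(\theta\sqrt R)^j}{\sqrt{j!}}\,e_j.$$
For $j>2R$ we have $\|F_j\|_z\le(2\theta)^j$, so these terms sum to a vector of norm at most $(2\theta)^{2R}$. For $j\le R$ we have $\alpha_je_j=\beta_jF_j$ with $|\beta_j|\le(2/\theta)^R$.

Take the nodes $t_i=i/(2R)$, $0\le i\le2R$, and write their Lagrange polynomials as $\sum_jc_{ij}t^j$. Then
$$\sum_{i,j}|c_{ij}|\le\sum_i\frac{2^{2R}(2R)^{2R}}{i!\,(2R-i)!}\le(4e)^{2R}.$$
Let $\xi_M$ put mass $\sum_{j\le R}\beta_jc_{ij}$ at $z+t_i\theta\sqrt{Rz}$. Its total variation is at most $C_0^R$, with $C_0=32e^2/\theta$.

Interpolation is exact up to degree $2R$. Therefore $\int\mathrm{Poi}\,d\xi_M$ differs from $\sum_{j\le R}\alpha_je_j$ by at most
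$$C_0^R(2\theta)^{2R}=(128e^2\theta)^R\le2^{-R}.$$
Together with (13), this proves (6). ∎

### A.5 Proof of Theorem 3

**Theorem 3 (restated).** *If $n\le10^{-5}k\log k$, then every procedure satisfies (7) for some $P$ in dimension $2\lfloor k^{1/4}\rfloor$.*

*Proof.* We put a prior on $P$ and construct a score that separates simulated profiles from true ones.

**The distributions.** Put $J=\lfloor k^{1/4}\rfloor$ and $u=\sqrt{(\log k)/10}$. For $i=1,\dots,J$, let
$$x_i=\frac k{3J}\Big(2-\frac{i-1/2}J\Big),\qquad h_i=\frac4{u\sqrt{x_i}}.$$
Then $\sum_i2x_i=k$. The $x_i$ are decreasing and of order $k^{3/4}$, with gaps of order $k^{1/2}$.

Let $V=\{(\pm1,0),(0,\pm1)\}$ and $\Theta=V\cup(V+V)$. The set $\Theta$ has 13 elements and contains $0$. Draw $v_1,\dots,v_J$ independently and uniformly from $\Theta$.

Split $\mathbb R^{2J}$ into $J$ orthogonal planes. In plane $i$, for each $b\in V$, take a unit vector $y$ with
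$$yy^\top=\frac12\begin{pmatrix}1+b_1&b_2\\b_2&1-b_1\end{pmatrix},$$
and give it probability $\frac{x_i}{2k}(1+h_i\langle v_i,b\rangle)$. The eigenvalues in this plane are $\frac{x_i}k(1\pm\rho_i)$, where $\rho_i=h_i|v_i|/2$.

**The score.** With $K=4\cosh2$, define $W:\Theta\to\mathbb R$ by requiring, for all functions $F$,
$$\sum_{v\in\Theta}W(v)F(v)=1.01\sum_{v,v'\in V}F(v+v')-2K\sum_{v\in V}F(v)+K^2F(0).$$
Direct evaluation gives
$$\sum_vW(v)\cosh(2|v|)=1.01\big(4+8\cosh(2\sqrt2)+4\cosh4\big)-16\cosh^22<-40. \tag{14}$$
Define
$$\psi_i(N,N')=\Big(1-\Big|\frac{N-x_i}{\sqrt{x_i}}-\frac u2\Big|\Big)_+\Big(1-\Big|\frac{N'-x_i}{\sqrt{x_i}}+\frac u2\Big|\Big)_+,$$
$$S(v,\mu)=\sum_{i=1}^JW(v_i)\,\psi_i(\mu_{2i-1},\mu_{2i}).$$

**Simulated profiles.** Let $n_i$ be the number of embeddings in plane $i$. Let $L_i(v)$ be the product of $1+h_i\langle v,b\rangle$ over these embeddings. Given the data and $\hat\mu$, the $v_i$ are independent, with probabilities proportional to $L_i$.

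By Chernoff's bound, $n_i\le3\cdot10^{-5}x_i\log k$ for all $i$ with probability $1-o(1)$. On this event, comparing factors shows that for $v,v'\in V$,
$$L_i(v)L_i(v')\le(1+2h_i^2)^{n_i}L_i(v+v')\le1.01\,L_i(v+v').$$
Since $L_i(0)=1$, it follows that
$$\sum_vW(v)L_i(v)\ge\Big(\sum_{v\in V}L_i(v)-K\Big)^2\ge0.$$
Thus $S(v,\hat\mu)$ has nonnegative conditional mean and conditional variance $O(J)$. Hence $S(v,\hat\mu)\ge-k^{0.14}$ with probability $1-o(1)$.

**True profiles.** First take $\mathrm{Poi}(k)$ latent draws. Let $N_i\ge N_i'$ be the ordered counts of the two outcomes in plane $i$. Their likelihood ratio against $v_i=0$ is
$$(1-\rho_i^2)^{(N_i+N_i')/2}\cosh\big((N_i-N_i')\operatorname{artanh}\rho_i\big).$$
On the support of $\psi_i$, we have $N_i-N_i'=(u+O(1))\sqrt{x_i}$ and $N_i+N_i'=O(x_i)$. There the ratio equals $(1+o(1))\cosh(2|v_i|)$, uniformly.

Stirling's formula gives $\mathbb E[\psi_i\mid v_i=0]\ge e^{-u^2}=k^{-1/10}$ for large $k$. By (14),
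$$\mathbb E\big[W(v_i)\psi_i(N_i,N_i')\big]\le-3k^{-1/10}.$$
These $J$ variables are independent and bounded. Their sum is therefore at most $-k^{0.15}$ with probability $1-o(1)$.

The counts fluctuate on the scale $k^{3/8}$, while the gaps between the $x_i$ have order $k^{1/2}$. So with probability $1-o(1)$, we have $(N_i,N_i')=(\mu_{2i-1},\mu_{2i})$ for every $i$, and the sum equals $S(v,\mu)$.

Adding or removing one draw changes one coordinate of the profile by one, and hence changes $S$ by $O(k^{-3/8})$. Passing to exactly $k$ draws thus changes $S$ by $O(k^{1/8})$ in expectation. Consequently, for $\mu\sim\Pi_k(p)$, we have $S(v,\mu)<-k^{0.14}$ with probability $1-o(1)$.

Averaged over $v$, the event $\{S(v,\cdot)\ge-k^{0.14}\}$ has probability $1-o(1)$ for the procedure and $o(1)$ under $\Pi_k(p)$. Some value of $v$ therefore satisfies (7). ∎
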